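\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theenumi}{\roman{enumi}}
\newcommand{\Jref}{J_{\rm ref}}

\title{\bf Multi-armed Bandits with Multiple Plays:\\
No Elementary Approximation Scheme and No Short Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the classical discounted multi-armed bandit when $k$ arms are played in each time slot. The arms are independent, fully observed, finite Markov chains, and an arm that is not played does not move. For $k=1$ the Gittins index solves the problem in polynomial time. We show that for every fixed $k\ge2$ it is NP-hard to approximate the normalized optimal reward to within $(\log^*N)^{-c\log^*N}$, where $N$ is the input length. This tolerance is eventually larger than $1/\log\log\cdots\log N$ for any fixed number of logarithms. Under standard assumptions there is therefore no approximation scheme whose dependence on $1/\epsilon$ is a tower of exponentials of fixed height. We also show, with no complexity assumption, that an $\epsilon$-optimal index policy needs indices whose length in bits exceeds every such tower. With a single play, about $\log_2(1/\epsilon)$ bits are enough.
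\end{abstract}

\section{Introduction}

The stochastic control problem studied here involves $n$ independent finite Markov chains, called arms. In each time slot a controller, who sees all the states, plays exactly $k$ of them. Each played arm pays a reward that depends on its state and makes one transition. The other arms stay where they are. The aim is to maximize the expected discounted reward.

As a Markov decision process this problem has exponentially many states. For $k=1$, Gittins \cite{gittins} showed that one number per arm carries all the information that the controller needs. For $k\ge2$, the \emph{multi-armed bandit with multiple plays}, it is not optimal in general to play the $k$ largest indices \cite{pandelis}.

Multiple plays arise whenever several servers share a pool of tasks, or a radio can use several channels at once. In the latter setting Ahmad and Liu \cite{ahmad} proved that a greedy ranking is optimal for every $k$ when the channels are identical, positively correlated, two-state chains. They presented this as a step toward understanding bandits with multiple plays, and noted that no general solution is known even when unplayed arms are frozen. We ask how far such results can reach. An exactly optimal rule is too much to expect. One might still hope that a richer index, or a longer computation, would bring the loss below any given $\epsilon$.

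Earlier work gives reasons for this hope. Pandelis and Teneketzis \cite{pandelis} found conditions under which the $k$ largest indices are optimal. Glazebrook and Wilkinson \cite{glazebrook} gave index-based policies whose loss, for fixed arms, vanishes with the discount rate. Constant-factor approximations are known for related finite horizon problems \cite{farias,guha}, and several adaptive problems with independent items have approximation schemes \cite{fu,segev}. The negative results known to us are of a different kind. Restless bandits are PSPACE-hard \cite{papa}, but their unplayed arms move. Scheduling unreliable jobs on two machines, a close relative of the deterministic case of our problem, is strongly NP-hard, although its index rule is $0.8531$-approximate (see \cite{agnetis}). Stochastic scheduling on parallel machines was recently shown to be \#P-hard \cite{moseley}. The last two hardness results concern exact or inverse polynomial accuracy.

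We show that both hopes fail with two plays, for any elementary dependence on $1/\epsilon$. Here \emph{elementary} means bounded by a tower of exponentials of fixed height. Our tolerance does tend to zero, so we do not prove hardness at a constant accuracy.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} collects three tools. The theorems are proved in Section~\ref{sec:main}, apart from one lemma that is proved in the Appendix. Section~\ref{sec:disc} relates them to the bandit literature, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

An arm consists of a finite transition matrix, an initial state, and a reward $r(x)\in[0,1]$ for each state $x$. Slots are numbered $t=0,1,\dots$, and $x_i(t)$ is the state of arm $i$ at the start of slot $t$. A policy $\pi$ chooses a set $S(t)$ of exactly $k$ arms from the observed history, possibly at random. The arms in $S(t)$ then move independently. For a discount factor $0<\beta<1$ the problem is
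\[
\mbox{(P):}\qquad v^*=\max_\pi v^\pi,\qquad
v^\pi=(1-\beta)\,E^\pi\sum_{t\ge0}\beta^t\sum_{i\in S(t)}r(x_i(t)).
\]
Thus $0\le v^\pi\le k$. The number $k$ is fixed. The input consists of $\beta$ and all the arms, written out in rational numbers, and $N$ is its length in bits.

We use a broad notion of index policy. A \emph{$b$-bit index policy} has two parts. The first is a function that assigns a string of $b$ bits to each arm, and may depend on $k$ and $\beta$. The second is a controller that starts out knowing only $k$, $\beta$ and the list of these strings. When it first plays an arm it is given the complete description of that arm, and it sees that arm's state from then on. Neither part is limited in computing power, and the controller may use memory and randomization. Any rule that ranks or combines $b$-bit indices of the current states is a special case.

We write $[m]=\{1,\dots,m\}$. Logarithms are to base 2, and $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value at most 1.

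\section{Preliminaries}\label{sec:prelim}

The first tool lets us charge an arm for waiting. It is the familiar equivalence between bandit and tax problems \cite{varaiya}.

\begin{lemma}\label{lem:wait}
Give each state a \emph{rate} $\rho(x)\in[-3,3]$ and a \emph{potential} $\Phi(x)\in[0,1/(1-\beta)]$. Suppose that $\Phi=0$ at initial states and that no transition $x\to x'$ changes $\Phi$ by more than $160$. Put
\[
J^\pi=E^\pi\sum_{t\ge0}\beta^t\Big[\sum_{i\in S(t)}\rho(x_i(t))-(1-\beta)\sum_{i\notin S(t)}\Phi(x_i(t))\Big].
\]
Then the rewards $r(x)=\frac12+\frac1{400}\big(\rho(x)+\Phi(x)-\beta E[\Phi(x')\mid x]\big)$ lie in $[0,1]$, and $v^\pi=k/2+(1-\beta)J^\pi/400$ for every $\pi$.
\end{lemma}

\begin{proof}
The expression in parentheses has absolute value at most $164$. For each arm, the sum $\sum_t\beta^t[\Phi(x_i(t))-\beta\Phi(x_i(t+1))]$ telescopes to zero. In a slot in which the arm is not played, the bracket equals $(1-\beta)\Phi(x_i(t))$.
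\end{proof}

The second tool is fingerprinting by primes (see \cite{kn}), applied repeatedly. For a large integer $M$ put
\[
D=2\log^*M,\qquad Q=D^2,\qquad R=Q^5,\qquad Z=R^{D+2}.
\]
Throughout, $M$ is sufficiently large and $o(1)$ refers to $M\to\infty$. In particular $D/Q=o(1)$.

\begin{lemma}\label{lem:hash}
In time polynomial in $M$ one can compute integers $M_D=M,M_{D-1},\dots,M_0$ between $2$ and $M$, and maps $f_l:[M_l]\times[H_l]\to[M_{l-1}]$ for $1\le l\le D$, where $H_l=Z\lceil\log M_l\rceil$, such that:
\begin{enumerate}
\item $f_l(a,s)=f_l(u,s')$ implies $s=s'$;
\item if $a\ne u$, then $f_l(a,s)=f_l(u,s)$ for at most a fraction $1/Z$ of the \emph{seeds} $s\in[H_l]$;
\item $M_0\le Z^4$, and $\Pi_l:=H_1\cdots H_l\le M$ for all $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_l(a,s)$ encode $s$ together with the remainder of $a$ modulo the $s$-th prime. That prime is at most $H_l^2$, so we may take $M_{l-1}=H_l^3$. Part (i) is clear. Part (ii) holds because $a-u$ has at most $\log M_l$ prime factors. By induction $M_l\le M$, and so $\Pi_D\le(Z\lceil\log M\rceil)^D\le M$.

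If $M_l\le Z^4$ then $M_{l-1}\le Z^4$. In general $M_{l-1}\le\max(Z^4,\lceil\log M_l\rceil^{12})$. Since $Z$ is large, two steps take any $M_l$ to at most $\max(Z^4,\log M_l)$. Hence $2\log^*M$ steps reach $Z^4$ or less.
\end{proof}

The third tool is the hardness of vertex cover in bounded degree \cite{almss,alimonti}.

\medskip\noindent
{\bf (VC)} \emph{There is a rational $\gamma\in(0,1)$ for which the following is NP-hard. Given a graph of maximum degree $3$ with $M$ edges, and an integer $1\le h\le M$, decide whether the smallest vertex cover has size at most $h$ or more than $h+2\gamma M$.}

\section{Hardness of Near-Optimal Play}\label{sec:main}

Our two results are as follows. Fix $k\ge2$ and write
\[
\epsilon(x)=(\log^*x)^{-c\log^*x},
\]
where $c$ is a sufficiently large constant.

\begin{theorem}\label{thm:np}
Given an instance of (P) and a rational $v$, it is NP-hard to distinguish $v^*\ge v+\epsilon(N)$ from $v^*\le v-\epsilon(N)$. This remains true when $1/(1-\beta)\le N$.
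\end{theorem}

\begin{theorem}\label{thm:index}
For all sufficiently large $b$, and every $b$-bit index policy $\pi$, there is an instance of (P) on which $v^\pi\le v^*-\epsilon(b)$.
\end{theorem}

The arms interact only by competing for slots. The proofs show that this competition can test whether two arms carry the same label out of $M$, and can pay about $\epsilon(M)$ when they do.

The test works as follows. One play becomes free for a limited period, and three arms fill that period exactly if their short labels match. Two of them, the leaders, get their short labels by hashing long labels $D$ times with random seeds. The third, a follower, starts with two copies of one long label and must hash them with the same seeds. The controller cannot choose seeds, but it can run many followers and keep those that draw the right ones. The timing forces it to run the followers before it sees the leaders' seeds, so it cannot arrange a collision between different labels.

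\subsection{The construction}

We describe the arms by rates and potentials, as in Lemma~\ref{lem:wait}. Potentials are zero unless stated. Put
\[
p=Q^DM^2,\qquad T_l=R^lp,\qquad t_l=T_l+T_{l+1}+\dots+T_{D+1}\qquad(0\le l\le D+1),
\]
with $t_{D+2}=0$ and $T=t_0$. \emph{Phase $l$} is the set of slots $[t_{l+1},t_l)$. Thus the phases run from $D+1$ down to $0$, each $R$ times shorter than the one before. Further, put
\[
K=M_0+1,\quad Y=100K^2T,\quad W=35Y,\quad U=QW,\quad \beta=1-\frac1{10U},\quad \zeta=\frac1{50},
\]
and $(g_0,g_1,g_2)=(34Y,28Y,29Y)$.

\medskip\noindent\emph{Main arms.}
\begin{itemize}
\item The \emph{clock} has a flag, initially on. At its $t_l$-th play, for $l=D,\dots,1$, a flag that is on stays on with probability $1/Q$, and otherwise goes off for good. At its $T$-th play the clock draws $\sigma$, uniformly from $\{0,1\}$ if the flag is on and uniformly from $\{1,2\}$ if it is off. Let $G=T+g_\sigma\le W$. At its $G$-th play it tosses a fair coin. Its rate is $3$ for the first $G+2U$ plays. After that its rate is $3$ on heads and $0$ on tails.
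\item Arm $B$ has rate $1$ forever. After $w$ plays its potential is $160\min(w,W)$.
\item Arm $C$ has rate $2$ for $2U$ plays and rate $0$ afterwards. After $w$ plays its potential is $160\min(w,W,(2U-w)^+)$.
\item There are $k-2$ \emph{constant} arms of rate $3$.
\end{itemize}
The slots $[T,G)$ form the \emph{gap}. We regard the clock's draws as made in advance and revealed at the stated plays, so that $G$ is defined under every policy. Let $\alpha=P(\sigma=0)=Q^{-D}/2$, and let $P_0$ denote probability conditional on $\sigma=0$. This conditioning does not affect the randomness of the other arms.

\medskip\noindent\emph{Minor arms.}
A \emph{block} of length $L$ is a stretch of $L$ successive plays of one arm, with potential $160\min(w,L-w)$ after $w$ of them. Its rate is $0$ unless stated. A play of a minor arm outside a block is a \emph{search play}, and has rate $-\zeta$ unless stated. Once an arm finishes its block, it offers only search plays.
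\begin{itemize}
\item The \emph{idle} arm offers only search plays.
\item For $j=0,1,2$, \emph{spare} $j$ is a block of length $g_j$. Spare $0$ has rate $-p/g_0$.
\item A \emph{leader} has a side, left or right, and a label in $[M]$. After a warm-up of $T_{D+1}/Q$ search plays it is at level $D$. At level $l\ge1$ it needs $pQ^{-l}$ search plays, each of rate $-\zeta-1$; we call the extra $1$ a \emph{toll}. At the last of these it draws a uniform seed $s$, replaces its label $a$ by $f_l(a,s)$, and moves to level $l-1$. At level $0$, with label $a$, it begins a block of length $10Y+10Ta$ if it is left, and $11Y+10TKa$ if it is right.
\item A \emph{follower with label $a\in[M]$} starts at level $D$ holding the pair $(a,a)$. At level $l\ge1$ each of its plays is a search play, and succeeds with probability $q_l=Q^2\Pi_l^2/T_l\le1$. On success it draws independent uniform seeds $s,s'$, replaces its pair $(u,u')$ by $(f_l(u,s),f_l(u',s'))$, and moves to level $l-1$. At level $0$, with pair $(u,u')$, it begins a block of length $13Y-10T(u+Ku')$.
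\end{itemize}
An instance consists of the main arms, the idle arm, the three spares, and any collection of leaders and followers. A leader may be preceded by a \emph{probe}. This is a fixed number of search plays, at the last of which chance either gives the arm its side and label or turns it into an idle arm.

Each arm is a Markov chain with polynomially many states in $M$, and the hypotheses of Lemma~\ref{lem:wait} hold. We record three further properties.
\begin{enumerate}
\item A \emph{triple} consists of a left leader, a right leader and a follower. It \emph{agrees at level $l$} if the follower's pair at that level is the pair of the leaders' labels at that level. All block lengths are multiples of $10T$, and:
\begin{quote}
{\bf (F)} A set of blocks has total length $g_j$ if and only if it is spare $j$ alone, or $j=0$ and it is the set of blocks of a triple that agrees at level $0$.
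\end{quote}
To see this, note that a block other than a spare is within $Y/10$ of $10Y$, $11Y$ or $13Y$. A spare with any other block is too long, and so are four blocks. No sum of at most three terms from $\{10,11,13\}$ equals $28$ or $29$, and only $10+11+13$ equals $34$. Finally, $(a-u)+K(a'-u')=0$ forces $a=u$ and $a'=u'$.

\item The following \emph{reference schedule} always plays the constant arms. Before slot $G$ it plays the clock, and its remaining play earns rate $-\zeta$ before $T$ and rate $0$ in the gap. From $G$ on, on heads, it plays the clock forever, alongside $C$ for $2U$ slots and then $B$. On tails it plays $B$ forever, alongside the clock for $2U$ slots and then $C$. No arm ever waits with positive potential. Let $\Jref$ be its expected total, which is computable in polynomial time, and put $J_0=\Jref-p\alpha$. A policy can copy this schedule using the idle arm and the spares. It then loses at most $p$ when $\sigma=0$, and nothing otherwise.

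\item Since $K\le Z^4+1$ and $T\le2R^{D+1}p$, we have $p\alpha/U\ge Z^{-10}$. Also $Z=D^{10(D+2)}$. Hence for any constant $\eta>0$ and large $M$, Lemma~\ref{lem:wait} turns a difference of $\eta p\alpha$ in $J$ into a difference in $v$ of
\begin{equation}\label{eq:scale}
\frac{\eta p\alpha}{4000U}\ge Z^{-11}=(\log^*M)^{-O(\log^*M)}.
\end{equation}
\end{enumerate}

\subsection{Three lemmas}

The first lemma says that two leaders with equal labels are worth almost $p\alpha$.

\begin{lemma}\label{lem:track}
Suppose a policy plays the clock, the constant arms and one toll-free search play in each slot of phase $D+1$. Suppose that with probability $\omega$ it ends this phase with a left and a right leader at level $D$ that have the same label, and with $Q\Pi_D^2$ unplayed followers of that label. Then it can be continued so that $J^\pi\ge J_0+p\alpha(\omega-o(1))$.
\end{lemma}

\begin{proof}
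Keep playing the clock and the constant arms, and use the remaining play as follows. If there is no such pair of leaders, or once the flag is off, play the idle arm until $T$. Otherwise, begin each phase $l<D$ by moving both leaders to level $l$, which takes less than half of the phase. In each phase $l$ with $1\le l\le D$, go on to play those of the $Q\Pi_D^2$ followers whose seeds so far equal the leaders' seeds, each until it leaves level $l$. Give unused slots to the idle arm.

Draw all seeds in advance. The expected number of followers whose seeds equal the leaders' at all levels above $l$ is $Q\Pi_l^2$. On average they need $Q\Pi_l^2/q_l=T_l/Q$ plays at level $l$. By Markov's inequality every phase is long enough, except with probability $2D/Q$. Some follower has the leaders' seeds at all levels, except with probability $e^{-Q}$. So with $P_0$-probability $\omega-o(1)$ a triple that agrees at level $0$ is ready at time $T$.

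If $\sigma=0$ and such a triple is ready, fill the gap with its three blocks, one after another. Otherwise use spare $\sigma$. From $G$ on, follow the reference schedule. The expected cost of spare $0$ is at most $p\alpha(1-\omega+o(1))$. The expected toll is at most
\[
\sum_{l=1}^D Q^{-(D-l+1)}\cdot2pQ^{-l}=\frac{4D}{Q}\,p\alpha. \qedhere
\]
\end{proof}

Call a sample path \emph{punctual} if it satisfies two conditions:
\begin{itemize}
\item[(P1)] for $0\le l\le D+2$, the slots $[t_l,G)$ contain at most $T-t_l+200p$ search plays;
\item[(P2)] for $1\le l\le D$, no leader leaves level $l$ by a play in a slot before $t_l$.
\end{itemize}
The path \emph{wins} if it is punctual and, before slot $G$, some triple has reached level $0$ and agrees there.

\begin{lemma}\label{lem:key}
Every policy satisfies $J^\pi\le J_0+p\alpha\,\big(P_0(\mathrm{win})+1/Q\big)$.
\end{lemma}

This lemma rules out every other way of improving on the spares. Its proof is the longest, and is given in the Appendix.

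A triple is \emph{false} if it agrees at level $0$ but not at level $D$.

\begin{lemma}\label{lem:false}
Under every policy, the $P_0$-probability that the path is punctual and a false triple reaches level $0$ before slot $G$ is $O(D/Q)$.
\end{lemma}

\begin{proof}
Number the leaders in the order in which they finish their warm-up. Plays within one slot are ordered by arm number. By (P1) there are at most $2T_{D+1}$ search plays before $G$, so only the first $2Q$ leaders matter. Let the $i$-th leader take its seeds from row $i$ of a table of independent uniform seeds.

Given a false triple, let $l\ge1$ be the lowest level at which it disagrees. By Lemma~\ref{lem:hash}(i), the follower's two strings of seeds for levels $l,\dots,1$ equal those of the two leaders. Fix $l$, and fix the numbers $i\ne j$ of the left and right leaders. There are at most $4DQ^2$ choices, so it is enough to bound the probability for each by $O(Q^{-3})$.

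Attach a fresh random \emph{ticket} to each play of a follower at level $l$. It consists of a success bit, and of a left and a right string of seeds for levels $l,\dots,1$, which the follower uses if the play succeeds. Seeds are revealed only when used, so the law of the process is unchanged.

\smallskip\noindent
\emph{Case 1: the follower leaves level $l$ in slot $t_l$ or later.}
By (P1) it does so at one of the first $202T_l/R$ plays of level-$l$ followers from slot $t_l$ on. The tickets of these plays, listed in order, are independent of the table. Each is successful and matches rows $i$ and $j$ with probability $q_l/\Pi_l^2=Q^2/T_l$. The total is at most $202Q^{-3}$.

\smallskip\noindent
\emph{Case 2: the follower leaves level $l$ before slot $t_l$.}
By symmetry, suppose that the disagreement is on the left. The leader may be chosen after the follower's seeds have been seen, so we treat all its possible labels at once. For $a\in[M_l]$, let $X(a)$ be the set of plays of level-$l$ followers before slot $t_l$ such that:
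\begin{itemize}
\item the ticket is successful and its right string matches row $j$;
\item the follower's left label $u$ differs from $a$, and the ticket's left seed $s$ for level $l$ satisfies $f_l(u,s)=f_l(a,s)$.
\end{itemize}
Given the table and everything drawn earlier, a play joins $X(a)$ with probability at most $q_l/(\Pi_lZ)$, by Lemma~\ref{lem:hash}(ii). There are at most $kT$ plays, and $T/T_l\le2R^D$. Thus $|X(a)|$ is dominated by a binomial variable with mean at most
\[
2kR^DQ^2\Pi_l/Z\le \xi/6,\qquad\mbox{where }\xi=\Pi_l/Q^3\ge Q\log M_l.
\]
The Chernoff bound gives $P_0(|X(a)|\ge\xi)\le2^{-\xi}$. Hence $|X(a)|<\xi$ for all $a$, except with probability $M_l2^{-\xi}\le2^{1-Q}$.

By (P2), leader $i$ makes its last play at level $l$ in slot $t_l$ or later. Until then nothing depends on its seeds for levels $l,\dots,1$. Its level-$l$ label $a$, the set $X(a)$ and the tickets in that set are all determined without those seeds. For Case 2 to occur, those seeds must equal the left string of a ticket in $X(a)$. When $|X(a)|<\xi$, this has probability at most $\xi/\Pi_l=Q^{-3}$.
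\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Take an instance of (VC). We may assume that $M$ is large, since bounded instances can be solved directly. Label the edges by $[M]$, and call one end of each edge left and the other right. Put
\[
\psi=1/\lceil\sqrt{M/\gamma}\,\rceil,\qquad \Lambda=M\psi^2,\qquad \tau=\lfloor(1-4/Q)T_{D+1}/h\rfloor,
\]
so that $\gamma-o(1)\le\Lambda\le\gamma$.

For each vertex create one arm that starts with a probe of $\tau$ plays. For each edge $a$ at that vertex, with probability $\psi$ the probe makes the arm a leader with label $a$, on the side that the vertex has in $a$. With the remaining probability the arm becomes idle. Add $Q\Pi_D^2$ followers for every label. The instance can be built in polynomial time, and $N\ge\max(M,10U)$.

Draw the outcomes of the probes in advance. Call an edge a \emph{match} if both of its ends select it, which has probability $\psi^2$.

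Suppose first that there is a vertex cover of size at most $h$. In phase $D+1$, complete the probes of the cover. For each edge that is selected, complete the probe at its other end. If a match is found, warm up its two leaders. By Markov's inequality the second step needs at most $h/Q$ probes, except with probability $3\psi Q=o(1)$. In that case the whole procedure takes at most
\[
(1+1/Q)h\tau+2T_{D+1}/Q\le T_{D+1}
\]
slots, and it finds a match whenever one exists. Adjacent edges cannot both be matches, and disjoint edges are independent. So a match exists with probability at least $\Lambda-\Lambda^2/2\ge\Lambda(1-\gamma/2)$. By Lemma~\ref{lem:track},
\begin{equation}\label{eq:yes}
\max_\pi J^\pi\ge J_0+p\alpha\big(\Lambda(1-\gamma/2)-o(1)\big).
\end{equation}

Suppose instead that every vertex cover has more than $h+2\gamma M$ vertices. Then any $h'=\lfloor h+\gamma M\rfloor$ vertices touch at most $(1-\gamma)M$ edges. Fix a policy, and call an edge \emph{touched} if one of the first $h'$ completed probes is at one of its ends. Whether an edge is touched is settled before the outcome at either end is seen. The expected number of touched matches is therefore $\psi^2$ times the expected number of touched edges, and so is at most $(1-\gamma)\Lambda$. This also holds under $P_0$.

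A punctual path completes at most $(T+200p)/\tau=(1+o(1))h$ probes before $G$, and hence at most $h'$. A winning triple that is not false has two leaders with the same initial label, and that label is then a touched match. Lemmas~\ref{lem:key} and~\ref{lem:false} give
\begin{equation}\label{eq:no}
\max_\pi J^\pi\le J_0+p\alpha\big(\Lambda(1-\gamma)+o(1)\big).
\end{equation}
The number $J_0+p\alpha\Lambda(1-3\gamma/4)$ separates (\ref{eq:yes}) from (\ref{eq:no}), with a margin of at least $p\alpha\gamma^2/5$ on each side. Let $v$ be its image under Lemma~\ref{lem:wait}. The theorem follows from (\ref{eq:scale}) and $N\ge M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Take $M=2^b+1$. There are two labels $a\ne u$ whose followers receive the same index. Build an instance with one left and one right leader, both with label $a$ and without probes. Add $m=Q\Pi_D^2$ followers with label $a$, and enough followers with label $u$ to make $QkWm$ in all. By Lemma~\ref{lem:track} the optimum is at least $J_0+p\alpha(1-o(1))$, in whatever order the arms are listed.

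List the followers in uniformly random order. Until the controller plays a follower with label $a$, it behaves as it would if all followers had label $u$. It makes at most $kW$ plays before slot $G$. So it plays a follower with label $a$ before $G$ with $P_0$-probability at most $1/Q$. Fix an order for which this bound holds. Any winning triple that uses a follower with label $u$ is false. Lemmas~\ref{lem:key} and~\ref{lem:false} therefore give $J^\pi\le J_0+o(p\alpha)$. Now apply (\ref{eq:scale}), noting that $\log^*M\le\log^*b+2$.
\end{proof}

\begin{corollary}\label{cor}
Let $k\ge2$ and let $F$ be an elementary function. Consider algorithms that approximate $v^*$ to a given additive error $\epsilon$, or to a given relative error $\epsilon$. None runs in time $F(1/\epsilon)N^{O(1)}$ unless $\mathrm P=\mathrm{NP}$. None runs in time $N^{F(1/\epsilon)}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.
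\end{corollary}

\begin{proof}
Since $v^*\le k$, running such an algorithm with $\epsilon=\epsilon(N)/(2k)$ solves the problem in Theorem~\ref{thm:np}. For this $\epsilon$ we have $F(1/\epsilon)=o(\log\log N)$.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:np} is stated for values, but it applies to policies too. Since $1/(1-\beta)\le N$, the value of a controller that decides in polynomial time can be estimated by simulation. If such a controller always came within $\epsilon(N)$ of $v^*$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. For the same reason, the theorem holds for the discounted problem with a finite horizon of polynomial length. The arms may also be taken to be statistically identical with different initial states, as in \cite{ahmad}, by giving each of them the disjoint union of all the chains. These chains are large, and the theorems say nothing about the two-state channels of \cite{ahmad}.

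Theorem~\ref{thm:index} should be compared with the case $k=1$. There, add to all rewards of each arm the constant in $[0,\epsilon)$ that rounds its initial Gittins index up to a multiple of $\epsilon$. This raises each $v^\pi$ by an amount between $0$ and $\epsilon$. The Gittins policy of the modified instance is an index policy in our sense with $\log(1/\epsilon)+O(1)$ bits, and it is $\epsilon$-optimal. With two plays the number of bits must be a tower of height $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$. This covers any vector of Gittins indices, Whittle indices \cite{whittle} or other statistics of single arms, combined in any way, as long as its dimension and precision are elementary in $1/\epsilon$.

The discount factor in our instances tends to $1$. This is necessary, because for fixed $k$ and $\beta$ a lookahead of bounded depth is an approximation scheme. There is no conflict with \cite{glazebrook}, where the arms stay fixed as $\beta\to1$, or with \cite{weiss}, where $k$ grows in proportion to $n$.

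Several ingredients of the proof have precedents. The prices in the Appendix are a time-dependent form of Whittle's relaxation \cite{whittle}. The main arms exploit the fact that it can pay to keep a machine free while waiting for information, which is known in stochastic scheduling \cite{uetz}. Shortening a message by repeated hashing over about $\log^*$ rounds is an idea from interactive authentication \cite{gemmell}. The contribution here is to make independent, frozen arms carry out such a protocol when the only control is which arms to play.

\section{Conclusion}\label{sec:concl}

A second play changes the classical bandit problem even if small losses are acceptable. Near-optimal play has no approximation scheme with elementary dependence on the accuracy, under standard assumptions, and it has no index of elementary length. Each level of our construction reduces the reward at stake, so the method does not give hardness at a constant accuracy. It remains open whether the problem is APX-hard or has an approximation scheme with non-elementary dependence on $1/\epsilon$.

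\section*{Appendix}

\noindent\emph{Proof of Lemma~\ref{lem:key}.}
We put a price on each slot and compare the policy with the reference schedule one arm at a time. Let $z_2=\beta^{G+2U}$ and $z_4=\beta^{G+4U}$, and define
\[
\lambda_t=\begin{cases}
-\zeta\beta^t, & t<T,\\
0, & T\le t<G,\\
\beta^t+(\beta^t-z_2)^+, & t\ge G,\ \mbox{heads},\\
(\beta^t-z_2)^++2(\beta^t-z_4)^+, & t\ge G,\ \mbox{tails}.
\end{cases}
\]
Let $I=[G,G+U)$. From $1-\beta=1/(10U)$ and $G\le W\le U/160$ we get the following facts.
\begin{itemize}
\item For $t\le3U$ we have $\beta^t\ge1/2$.
\item For $t<G+U$ we have $\beta^t-z_2\ge U(1-\beta)z_2\ge1/20$. In particular $\lambda_t\ge1/20$ on $I$.
\item For $t\ge G$ we have $0\le\lambda_t\le2\beta^t$. On tails, $\lambda_t\le\beta^t[(1-\beta^{2U})+2(1-\beta^{4U})]\le\beta^t$.
\item An arm that waits in a slot of $I$ with potential at least $160w$ pays at least $8w/U$. If $w\le W$, then $8w/U\le1/20$.
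\end{itemize}

The \emph{profit} $\Gamma_i$ of arm $i$ is the sum of $\beta^t\rho-\lambda_t$ over its plays, less its discounted waiting costs. Exactly $k$ arms are played in each slot, so
\[
J^\pi=E\Big[k\sum_t\lambda_t+\sum_i\Gamma_i\Big].
\]
The same identity holds for the reference schedule. There the main arms have profits $\Gamma_i^0$, and the remaining plays have profit zero.

\medskip\noindent
\emph{Case 1: the clock and the constant arms.}
Let $d$ be the number of slots before $G$ that these arms miss, summed over the arms. For a constant arm, and for the clock on heads, a play has nonnegative profit in every slot, and profit at least $3/2$ before $G$. The reference schedule plays these arms in every slot.

For the clock on tails, let $\mu=z_2+2z_4$, and write the profit of a play at rate $3$ as $\mu$ plus an excess. Before $G$ the excess is at least $3(\beta^t-z_2)\ge1/20$. From $G$ on it is $-(z_2-\beta^t)^+-2(z_4-\beta^t)^+$, which is nonpositive and vanishes on $[G,G+2U)$. There are at most $G+2U$ such plays, and the reference schedule makes them in the first $G+2U$ slots. Plays at rate $0$ come after $G$ and have nonpositive profit.

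Together, these arms therefore fall short of their reference profits by at least $d/20$.

\medskip\noindent
\emph{Case 2: arm $B$.}
Let $w_B$ be its number of plays before $G$. Each has profit at most $3$. From $G$ on, on tails, a play has nonnegative profit in every slot, and the reference schedule uses every slot. On heads a play has nonpositive profit, and $\Gamma^0_B=0$. Moreover, on heads each slot of $I$ costs at least $8w_B/U$, whether $B$ is played or waits. Hence
\[
\Gamma_B\le\Gamma_B^0+3w_B-8w_B\mathbf 1_{\rm heads}.
\]
The coin is independent of the decisions made before slot $G$, so $E\Gamma_B\le E[\Gamma_B^0-w_B]$.

\medskip\noindent
\emph{Case 3: arm $C$.}
Let $w_C$ be its number of plays before $G$. Let $\mu=z_2$ on heads and $\mu=2z_4$ on tails, and write the profit of a play at rate $2$ as $\mu$ plus an excess. Before $G$ the excess is at most $3$. From $G$ on it is
\[
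-(z_2-\beta^t)^+\ \mbox{ on heads},\qquad -(\beta^t-z_2)^+-2(z_4-\beta^t)^+\ \mbox{ on tails}.
\]
This is nonpositive, and vanishes where the reference schedule plays $C$ at rate $2$. Plays at rate $0$ come after $G$ and have nonpositive profit, which is zero in the reference schedule. So $\Gamma_C^0=2U\mu$.

During $I$ the arm has had between $w_C$ and $W+U\le2U-W$ plays, so its potential is at least $160w_C$. On tails, each slot of $I$ thus costs at least $8w_C/U$, either in excess or in waiting. Hence $\Gamma_C\le\Gamma_C^0+3w_C-8w_C\mathbf 1_{\rm tails}$, and $E\Gamma_C\le E[\Gamma_C^0-w_C]$.

\medskip\noindent
\emph{Case 4: the minor arms.}
Let $\Theta$ be the discounted total of the tolls paid before $G$. Let $F_0$ be the discounted cost, at $p/g_0$ per play, of the plays of the block of spare $0$ before $G$. We account for these two amounts separately.

A search play has profit $0$ before $T$, at most $-\zeta/2$ in the gap, and at most $0$ later. Let $y$ be the number of search plays in the gap. A block play has profit at most $\zeta$ before $T$, at most $-1/20$ in $I$, and at most $0$ elsewhere. Let $e$ be the number of block plays before $T$.

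Suppose that block $j$, of length $L_j$, gets $w_j>0$ plays before $G$. Put $\delta_j=\min(w_j,L_j-w_j)$ and $\delta=\sum_j\delta_j$. This block loses at least $\delta_j/20$ during $I$. Indeed, let it get $m$ plays in $I$. If $m\ge\delta_j$ the claim is immediate. Otherwise it also waits for at least $U/2$ slots of $I$ with potential at least $160(\delta_j-m)$, and so it loses at least $m/20+4(\delta_j-m)$.

\medskip
Adding the four cases gives
\begin{equation}\label{eq:sum}
J^\pi\le\Jref-E\Big[\frac{d+w_B+w_C+\delta}{20}+\frac{y}{100}-\frac{e}{50}+F_0+\Theta\Big].
\end{equation}

\noindent\emph{Filling the gap.}
Put $\Delta=d+w_B+w_C+\delta+y$, and let $\mathcal S$ be the set of blocks with $w_j>L_j/2$. Let $y_0\le T+d$ be the number of search plays before $T$. Counting all plays before $G$ gives
\[
\sum_jw_j=g_\sigma+(T+d-y_0)-w_B-w_C-y.
\]
So the total length of $\mathcal S$ is within $T+\Delta$ of $g_\sigma$. All lengths are multiples of $10T$. Hence
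\begin{equation}\label{eq:fit}
\Delta\le8T\quad\Longrightarrow\quad\sum_{j\in\mathcal S}L_j=g_\sigma .
\end{equation}

\noindent\emph{Early starts.}
Give spare $j$ type $j$, and give all other blocks type $0$. Let $e'$ count the block plays before $T$ whose type differs from $\sigma$. Given the flag and the plays made before $T$, each value of $\sigma$ has probability at most $1/2$. Therefore $Ee\le2Ee'$.

If $\Delta\le8T$, then by (\ref{eq:fit}) and (F) every block in $\mathcal S$ has type $\sigma$, so $e'\le\delta$. If $\Delta>8T$, then $e'\le T+d\le d+\Delta/8$. In both cases $e'/25\le(d+\delta)/25+\Delta/200$. Substituting in (\ref{eq:sum}) gives
\begin{equation}\label{eq:clean}
J^\pi\le\Jref-E[\Delta/200+F_0+\Theta].
\end{equation}

\noindent\emph{Paths that do not win.}
Consider a path with $\sigma=0$ that satisfies (P2) but does not win. We claim that $\Delta/200+F_0\ge p(1-1/Q)$. This is clear if $\Delta\ge200p$, so suppose that $\Delta<200p\le8T$. The slots $[t_l,G)$ contain at most $T-t_l+d+y$ search plays, so (P1) holds and the path is punctual. Since it does not win, (\ref{eq:fit}) and (F) show that $\mathcal S$ is spare $0$ alone. That block then gets at least $g_0-\Delta$ plays before $G$, and
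\[
F_0\ge\beta^Wp\,(1-200p/g_0)\ge p(1-1/Q).
\]

Now let $\mathcal V$ be the event that (P2) fails. Consider the first slot in which a leader is given its last play at some level $l$ before $t_l$. That leader's tolls already make $\Theta\ge pQ^{-l}/2$. When this play is chosen, the clock has had fewer than $t_l$ plays. So $l$ draws of the flag and the draw of $\sigma$ are still unseen, and the conditional probability that $\sigma=0$ is at most $Q^{-l}/2$. It follows that $E\Theta\ge p\,P(\mathcal V,\ \sigma=0)$.

Putting these two bounds into (\ref{eq:clean}), we obtain
\[
J^\pi\le\Jref-p\alpha(1-1/Q)\big(1-P_0(\mathrm{win})\big)\le J_0+p\alpha\big(P_0(\mathrm{win})+1/Q\big).
\]
This proves the lemma. \hfill$\square$

\end{document}
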